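\documentclass[11pt, reqno]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algpseudocode}
\usepackage[colorlinks,citecolor=magenta,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\fro}[1]{\lVert #1 \rVert_{F}}
\newcommand{\op}[1]{\lVert #1 \rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
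\numberwithin{equation}{section}

\begin{document}

\title{Amplification for Approximate Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every bilinear algorithm for approximate matrix multiplication (AMM) can be amplified. Suppose an algorithm uses $R$ multiplications and captures a fraction $\rho>n_0^{-3}$ of the squared norm of a product of $n_0\times n_0$ Gaussian matrices, and let $\theta=3\log R/\log(\rho n_0^3)$. Then the product of \emph{any} two $n\times n$ matrices has an unbiased estimator with expected squared error $\frac{\delta}{n}\fro{A}^2\fro{B}^2$, computable in time $O(n^{\theta+\eps}/\delta)$. So for bilinear algorithms at constant accuracy, Gaussian matrices are the hardest case, with no loss in the exponent. At lower accuracy, the optimal cost on Gaussian matrices follows the power law $(\rho n^3)^{\tau/3}$ for a single constant $2\le\tau\le\omega$.

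The amplified algorithm also solves \emph{exact} problems. It multiplies $0/1$ matrices with $n^{3/2}$ nonzero entries in time $n^{\tau+\eps}$, and counts the triangles of an $m$-edge graph in time $m^{2\tau/3+\eps}$. For these problems, $\tau=2$ gives the running times usually derived from $\omega=2$. Finally, an algorithm that mixes each value of one matrix index with few others cannot beat exact fast matrix multiplication. Whether $\tau=\omega$ in general remains open.
\end{abstract}

\section{Introduction}

Two $n\times n$ matrices can be multiplied exactly in $n^{\omega+o(1)}$ operations, where $\omega\le 9/4$ \cite{Ope26,AvdBZ26}.\footnote{A matching lower bound has been reported; see \cite[Section 5]{ETG26}. Nothing in this paper depends on it.} Many applications need only the first few bits of each entry, and research on approximate matrix multiplication (AMM) asks how much time this saves. Sampling and sketching \cite{DKM06,Sar06} produce, in time $\tilde O(rn^2)$, a matrix $C$ with
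\begin{equation}\label{eq:amm}
\E\fro{C-AB}^2\le \frac1r\fro{A}^2\fro{B}^2 .
\end{equation}
Pagh \cite{Pag13} obtains error $\frac nr\fro{AB}^2$ in the same time. Uffenheimer and Weinstein \cite{UW26} obtain error $(1-\frac rn)\fro{AB}^2$ by rotating the inputs with randomized Hadamard transforms and computing $rn$ entries of the rotated product.

Their work began as an attempt to prove that Gaussian matrices are the hardest inputs for AMM. They observe that rotations alone do not give such a reduction, since rotations preserve singular values. They also ask whether approximate algorithms can always be amplified to exact ones, and what an approximation guarantee forces on a bilinear algorithm. We study these questions under a very weak hypothesis: the algorithm has some correlation with the product, on Gaussian inputs of one fixed size.

A \emph{bilinear algorithm} of format $(a,b,c)$ and rank at most $R$ is a map
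\[
T(A,B)=\sum_{t=1}^R u_t(A)\,v_t(B)\,W_t,\qquad A\in\R^{a\times b},\ B\in\R^{b\times c},
\]
where $u_t,v_t$ are linear forms and $W_t\in\R^{a\times c}$. The coefficients are arbitrary real numbers. Fast matrix multiplication, oblivious sketches and convolution-based algorithms \cite{UW25} all have this form once their random choices are fixed. We define the \emph{yield} of $T\neq0$ by
\[
y(T)=\frac{\big(\E\ip{T(A,B),AB}\big)^2}{\E\fro{T(A,B)}^2},
\]
where $A,B$ have independent standard Gaussian entries. Rademacher entries give the same value. An algorithm that computes $y$ of the terms $A_{ij}B_{jk}$ and omits the rest has yield $y$. In general, the best scalar multiple of $T$ has expected squared error $abc-y(T)$.

\begin{theorem}[Amplification]\label{thm:main}
Suppose some bilinear algorithm has rank at most $R$ and yield $y>1$, and let $\theta=3\log R/\log y$. For every $\eps>0$ there is a randomized bilinear algorithm which, given any real $n\times n$ matrices $A,B$ and $0<\delta\le1$, uses $O(n^{\theta+\eps}/\delta)$ arithmetic operations and returns $C$ with $\E[C]=AB$ and
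\begin{equation}\label{eq:entry}
\Var(C_{ik})\le\frac{\delta}{4n}\Big(\|A_{i,:}\|^2+\frac{\fro{A}^2}{n}\Big)\Big(\|B_{:,k}\|^2+\frac{\fro{B}^2}{n}\Big).
\end{equation}
In particular, \eqref{eq:amm} holds with $r=n/\delta$.
\end{theorem}

Let $\tau$ be the exponent of \emph{worst-case} AMM: the infimum of all $\theta$ such that a randomized bilinear algorithm of rank $O(n^\theta)$ satisfies \eqref{eq:amm} with $r=2n$ on all inputs. We have $2\le\tau\le\omega$. This one number determines the speed-accuracy tradeoff on Gaussian matrices, up to constant accuracy.

\begin{corollary}[The optimal tradeoff]\label{cor:law}
For $n^{-3}\le\rho\le\frac12$, let $R(n,\rho)$ be the least rank of a bilinear algorithm with $\E\fro{C-AB}^2\le(1-\rho)\,\E\fro{AB}^2$ on $n\times n$ Gaussian matrices. For every $\eps>0$,
\[
(\rho n^3)^{\tau/3}\;\le\; R(n,\rho)\;\le\; O_\eps\big((\rho n^3)^{\tau/3+\eps}\big).
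\]
Moreover, a division-free arithmetic circuit with this guarantee, whose outputs have degree at most $D$, has at least $\frac12(4\rho n^3/D^2)^{\tau/3}$ multiplication gates.
\end{corollary}

Thus a crude approximation is never much cheaper than an accurate, worst-case multiplication of smaller matrices. Our second result turns the amplified algorithm into an exact one.

\begin{theorem}[Exact sparse products]\label{thm:sparse}
For every $\eps>0$, a randomized word RAM computes each of the following exactly, with high probability.
\begin{enumerate}
\item The product of an $n\times b$ and a $b\times n$ matrix over $\{0,\pm1\}$, each given by a list of at most $n^{3/2}$ nonzero entries, in time $O(n^{\tau+\eps})$.
\item The number of triangles in a graph with $m$ edges, in time $O(m^{2\tau/3+\eps})$.
\item All Hamming distances among $n$ strings of length $n$ over a word-size alphabet, in time $O(n^{\tau+1/2+\eps})$.
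\end{enumerate}
\end{theorem}

At $\tau=2$ the exponents are $2$, $4/3$ and $5/2$. These are the exponents that the methods of \cite{YZ05}, \cite{AYZ97} and \cite{Mat91} reach if $\omega=2$. The theorem can also be read as a conditional lower bound for AMM. For the first problem, the method of Yuster and Zwick \cite{YZ05} takes time about $\min_\beta\big(n^{\omega(1,\beta,1)}+n^{3-\beta}\big)$. With the current rectangular bound $\omega(1,\beta,1)\le1+\beta+\frac1{4\beta}$ for $\beta\ge\frac12$ \cite{AvdBZ26}, its exponent is $(10-\sqrt2)/4>2.146$. Unless this exponent can be improved,
\[
2.146<\tau\le2.25 .
\]

For a large class of algorithms we obtain a tight bound in terms of $\omega$ itself. Say that $T$ \emph{mixes} two inner indices $j\ne j'$ if some output contains a monomial $A_{ij}B_{j'k}$ or $A_{ij'}B_{jk}$. It mixes two distinct row indices if one of these rows of the output depends on the other row of $A$. Mixing of columns is defined likewise.

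\begin{theorem}[Exact dense products]\label{thm:dense}
Let $T$ have rank at most $R$. Suppose that for one of the three kinds of index, $T$ mixes each value with at most $\Delta$ others. Then $R\ge\big(y(T)/(\Delta+1)\big)^{\omega/3}$.
\end{theorem}

Sketching the inner dimension does not mix rows, and the algorithms of \cite{Pag13,UW26} do not mix inner indices. So $\Delta=0$ for all of them. For $\Delta=0$, exact multiplication of submatrices matches the exponent in the theorem.

The closest earlier results are the following. Sch\"onhage's theorem on partial matrix multiplication \cite{Sch81} gives $\omega\le3\log R/\log y$ for algorithms whose only errors are omitted terms. Theorem~\ref{thm:main} is its analogue for arbitrary errors. Karppa and Kaski \cite{KK19} used randomly omitted terms for Boolean products. Alman and Zhang \cite{AZ23} allowed arbitrary errors and introduced the \emph{efficacy} of a tensor, which they used to find one planted correlation in the light bulb problem. Up to rescaling individual outputs, the yield is the square of their efficacy. The new point here is that this quantity governs the recovery of the entire product, on all inputs. Over finite fields, reductions from exact to approximate multiplication are known \cite{HS25}, with error measured in Hamming distance. Over the reals, the reductions based on trapdoored matrices assume that certain fast rotations are pseudorandom \cite{VZ25,PSV26}. Ours needs no such assumption, but it uses the coefficients of the given algorithm.

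The proofs borrow from several sources. The three-sided rotation is a variant of that in \cite{UW26}. Flattening a spectrum and then passing to a random subspace is the decoupling method of quantum information theory \cite{HOW07}, where alternating Hadamard transforms with diagonal matrices is a known substitute for Haar rotations \cite{NHMW17}. Pagh \cite{Pag13} used sketches to compute products with sparse \emph{output} exactly. Theorem~\ref{thm:dense} rests on the separation inequality of \cite{Ope26}.

\section{From Gaussian Inputs to All Inputs}

\subsection{Preliminaries}

We represent an algorithm $T$ of format $(a,b,c)$ by an operator $X$ on $\R^a\otimes\R^b\otimes\R^c$:
\[
X_{(i,j,k),(i',j',k')}=\text{the coefficient of }A_{i'j}B_{j'k'}\text{ in }T(A,B)_{ik}.
\]
Exact multiplication is represented by the identity. The monomials $A_{i'j}B_{j'k'}$ are orthonormal under the Gaussian measure, so
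\[
\E\fro{T(A,B)-AB}^2=\fro{X-I}^2,\qquad y(T)=(\tr X)^2/\fro{X}^2 .
\]
For $S\subseteq\{1,2,3\}$, let $X_S$ be the partial trace of $X$ over the factors outside $S$. Thus $X_\emptyset=\tr X$, and $X_{13}$ is an operator on the output space $\R^a\otimes\R^c$. An operator on some of the factors is understood to act as the identity on the others.

Two operations do not increase the rank of an algorithm. The first is $X\mapsto ZX$ with $Z$ acting on factors $1$ and $3$, which applies the linear map $Z$ to the output. The second is $X\mapsto UXU^\top$ with $U=U_1\otimes U_2\otimes U_3$, which gives the algorithm
\begin{equation}\label{eq:conj}
(A,B)\mapsto U_1\,T(U_1^\top AU_2,\;U_2^\top BU_3)\,U_3^\top .
\end{equation}
The $U_s$ may be rectangular, so this includes padding with zeros and passing to a smaller format.

The tensor product of two algorithms is represented by the tensor product of their operators. Formats and yields multiply, and rank is submultiplicative. Since $\tr(ABC)$ is invariant under cyclic shifts, an algorithm of format $(a,b,c)$ also gives algorithms of formats $(b,c,a)$ and $(c,a,b)$ with the same rank and yield.

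We will twice use the best linear estimate of $AB$ from the output of $T$.

\begin{lemma}\label{lem:proj}
Let $T$ have format $(a,b,c)$, rank at most $R$ and yield $y$. There is an algorithm $X^\circ$ of the same format and rank at most $R$ such that $G=X^\circ_{13}$ satisfies
\[
0\preceq G\preceq bI,\qquad \rk G\le R,\qquad \tr G\ge y,
\]
and $\fro{ZX^\circ}^2=\tr(ZGZ^\top)$ for every $Z$ acting on factors $1$ and $3$.
\end{lemma}
\begin{proof}
Let $\bT$ and $\bM$ be the matrices that send $A\otimes B$ to $T(A,B)$ and to $AB$. Then $\fro{\bT}=\fro{X}$, $\bT\bM^\top=X_{13}$ and $\bM\bM^\top=bI$. Let $\Pi=\bT^+\bT$ be the orthogonal projection onto the row space of $\bT$, which has dimension at most $R$. The matrix $\bM\Pi$ describes $T$ followed by a linear map, and we let $X^\circ$ represent this algorithm. Then $G=\bM\Pi\bM^\top$, which gives every claim except the trace bound. That bound follows from $(\tr X)^2=\ip{\bT,\bM\Pi}^2\le\fro{X}^2\tr G$.
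\end{proof}

\begin{definition}
Let $n\ge2$ be a power of two, and let $H$ be the orthogonal $n\times n$ Walsh-Hadamard matrix. A \emph{fast rotation} is a matrix $\Sigma'H\Sigma$, where $\Sigma,\Sigma'$ are independent uniformly random signed permutation matrices.
\end{definition}

\begin{lemma}\label{lem:rot}
Let $U=U_1\otimes U_2\otimes U_3$ for independent fast rotations $U_s$, and let $X,Y$ be operators on $(\R^n)^{\otimes3}$. Then $\E[UXU^\top]=\frac{\tr X}{n^3}I$ and
\[
\Var\ip{UXU^\top,Y}\le\frac{64}{n^6}\sum_{S\ne\emptyset}\fro{X_S}^2\,\fro{Y_S}^2 .
\]
If $X_{13}$ is a multiple of the identity, the sum may be restricted to sets $S$ containing $2$.
\end{lemma}
\begin{proof}
The formula for the mean follows from $\E[\Sigma Z\Sigma^\top]=\frac{\tr Z}{n}I$.

Split $\R^{n\times n}$ into four orthogonal subspaces: scalar matrices, traceless diagonal matrices, symmetric matrices with zero diagonal, and antisymmetric matrices. Let $\mathcal P_0,\dots,\mathcal P_3$ be the projections onto them, and $d_0,\dots,d_3$ their dimensions. Write $\mathcal S$, $\mathcal H$ and $\mathcal U$ for conjugation by $\Sigma$, by $H$ and by a fast rotation.

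Suppose an operator on $\R^{n\times n}$ commutes with every $\mathcal S$. Each of its entries has four indices. The entry vanishes unless they are equal in pairs, and it depends only on their equality pattern. Such operators therefore form a space of dimension at most four, so they are spanned by the $\mathcal P_\alpha$. Hence $\E[\mathcal S\mathcal Z\mathcal S^\top]=\sum_\alpha\tr(\mathcal P_\alpha\mathcal Z)\mathcal P_\alpha/d_\alpha$ for every operator $\mathcal Z$. Applying this twice gives
\[
\E[\mathcal U\mathcal Z\mathcal U^\top]=\sum_{\alpha,\beta}w_{\alpha\beta}\tr(\mathcal P_\alpha\mathcal Z)\,\mathcal P_\beta,
\qquad w_{\alpha\beta}=\frac{\tr(\mathcal P_\beta\mathcal H\mathcal P_\alpha\mathcal H^\top)}{d_\alpha d_\beta}.
\]
We have $w_{00}=1$, and $w_{0\alpha}=w_{\alpha0}=0$ for $\alpha\ne0$. Also $w_{11}=0$, because $HZH$ has zero diagonal when $Z$ is diagonal and traceless. In all other cases,
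\[
0\le w_{\alpha\beta}\le\frac1{\max(d_\alpha,d_\beta)}\le\frac{2}{n(n-1)}\le\frac4{n^2}.
\]

Let $X^{(S)}$ be the result of applying $I-\mathcal P_0$ to the factors of $X$ in $S$, and $\mathcal P_0$ to the others. Using the identity above on each factor,
\begin{align*}
\E\ip{UXU^\top,Y}^2
&=\sum_{\alpha,\beta\in\{0,1,2,3\}^3}\Big(\prod_{s}w_{\alpha_s\beta_s}\Big)\fro{(\otimes_s\mathcal P_{\alpha_s})X}^2\,\fro{(\otimes_s\mathcal P_{\beta_s})Y}^2\\
&\le\sum_S\Big(\frac4{n^2}\Big)^{|S|}\fro{X^{(S)}}^2\,\fro{Y^{(S)}}^2 .
\end{align*}
The term $S=\emptyset$ is the square of the mean. For the other terms use $\fro{X^{(S)}}^2\le\fro{X_S}^2/n^{3-|S|}$, and likewise for $Y$. If $X_{13}$ is scalar, then $X^{(S)}=0$ for every nonempty $S\subseteq\{1,3\}$.
\end{proof}

\subsection{Amplification Idea}

Rotating an algorithm and averaging independent runs makes it accurate on Gaussian inputs. This has two defects.

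First, it takes about $1/\rho$ runs, which destroys the exponent when $\rho$ is small. We will instead shrink the format to about $y$ terms in total, by passing to random subspaces of the three indices. Lemma~\ref{lem:rot} shows that there are seven kinds of error, one for each nonempty set $S$ of mismatched indices. They shrink at different rates, and the yield controls only one of them. The main step modifies the algorithm, at no cost in rank, so that one choice of dimensions works for all seven.

Second, the errors with $S\subseteq\{1,3\}$ scale with $\fro{AB}^2$. For inputs of low rank, this can be $n$ times larger than our target. This is where the singular values of the input enter. These errors are linear functions of $AB$, so a linear map on the output can remove them, provided that it is well conditioned.

Both modifications involve dense linear maps. We carry them out once, at constant size, and then recurse.

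\subsection{The Base Algorithm}

For numbers $m_1,m_2,m_3$, write $m_S=\prod_{s\in S}m_s$.

\begin{lemma}\label{lem:flat}
Let $T$ have rank at most $R$, yield $y\ge2R$ and format $(a,b,c)$ with $a,b,c\le n$. Put $\ell=1+\lfloor\log_2n\rfloor$. There are powers of two $m_1,m_2,m_3\ge1$ with $y/(8\ell)\le m_1m_2m_3\le n^3$, and an algorithm $X$ of rank at most $R$, such that
\[
\tr X=1\qquad\text{and}\qquad \fro{X_S}^2\le\frac{2\ell^2}{m_S}\quad\text{for every }S\subseteq\{1,2,3\}.
\]
\end{lemma}
\begin{proof}
\emph{Choosing $m_2$.} Take $X^\circ$ and $G$ from Lemma~\ref{lem:proj}. The eigenvalues of $G$ below $1$ sum to at most $R\le y/2$, and the others lie in $[1,b]$. So there is a power of two $m_2$ such that the eigenvalues in $[m_2,2m_2)$ sum to at least $y/(2\ell)$. Let $P$ be their spectral projection and let $N=\tr P$. Then
\[
y/(4\ell)\le Nm_2\le\tr G\le n^3 .
\]
The algorithm $X'=PG^+X^\circ$ has rank at most $R$ and satisfies
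\[
X'=PX',\qquad X'_{13}=P,\qquad \fro{X'}^2=\tr(PG^+)\le N/m_2 .
\]

\emph{Choosing $m_3$ and $m_1$.} Let $K$ be the partial trace of $P$ over factor $3$. Then $0\preceq K\preceq cI$ and $\tr K=N$. Divide its eigenvalues among the at most $\ell$ intervals $[0,2),[2,4),[4,8),\dots$, and choose an interval whose eigenvalues sum to at least $N/\ell$. Let $2m_3$ be its right endpoint. Let $Q$ be its spectral projection, which acts on factor $1$. We have $m_3\le N$, and we let $m_1$ be the largest power of two not exceeding $N/m_3$. The bounds on $m_1m_2m_3$ follow.

Put $F=QPQ$, an operator on factors $1$ and $3$. It satisfies $0\preceq F\preceq I$ and $N/\ell\le\tr F\le N$. We claim that
\begin{equation}\label{eq:F}
\op{F_S}\le 2N/m_S\qquad\text{for every }S\subseteq\{1,3\}.
\end{equation}
This is clear for $S=\emptyset$ and for $S=\{1,3\}$. For $S=\{1\}$, we have $\op{F_1}=\op{QKQ}\le2m_3\le2N/m_1$. For $S=\{3\}$ and $m_3=1$, we have $\op{F_3}\le\tr F\le N$. For $S=\{3\}$ and $m_3\ge2$, each chosen eigenvalue of $K$ is at least $m_3$, so $\tr Q\le N/m_3$. Since $F\preceq Q\otimes I$, this gives $F_3\preceq(N/m_3)I$.

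\emph{Bounding the partial traces.} Let $X''=QX'Q$. This algorithm has rank at most $R$, and $X''_{13}=F$. If $2\notin S$, then $X''_S=F_S$ is positive semidefinite, so
\[
\fro{X''_S}^2\le\op{F_S}\tr F\le2N^2/m_S .
\]
If $2\in S$, let $Y$ be any operator on the factors in $S$. Since $X'=PX'$,
\[
\ip{Y,X''_S}=\ip{Y\otimes I,\,QPX'Q}=\ip{PQ(Y\otimes I),\,X'Q}.
\]
Moreover, $\fro{PQ(Y\otimes I)}^2=\tr\big(YY^\top F_{S\setminus\{2\}}\big)\le\op{F_{S\setminus\{2\}}}\fro{Y}^2$. By Cauchy-Schwarz and \eqref{eq:F},
\[
\fro{X''_S}^2\le\frac{2N}{m_{S\setminus\{2\}}}\cdot\frac N{m_2}=\frac{2N^2}{m_S}.
\]
As $\tr X''\ge N/\ell$, the algorithm $X=X''/\tr X''$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:shrink}
Under the hypotheses of Lemma~\ref{lem:flat}, let $m=m_1m_2m_3$. There is an algorithm of format $(m,m,m)$, rank at most $R^3$ and yield at least $m^3/(900\ell^2)^3$.
\end{lemma}
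\begin{proof}
Pad the algorithm $X$ of Lemma~\ref{lem:flat} to format $(d,d,d)$, where $d$ is a large power of two. Let $U$ be as in Lemma~\ref{lem:rot}. Let $\hat X$ be the restriction of $d^3\,UXU^\top$ to the first $m_s$ coordinates of each factor $s$. This is an algorithm of format $(m_1,m_2,m_3)$ and rank at most $R$, with $\E[\hat X]=I$.

Each entry of $\hat X$ equals $d^3\ip{UXU^\top,Y}$ for a matrix unit $Y$. Here $\fro{Y_S}=1$ if the row and column of $Y$ agree outside $S$, and $Y_S=0$ otherwise. The first case occurs for $m\cdot m_S$ entries. Summing the variances gives
\[
\E\fro{\hat X}^2\le m+64\sum_{S\ne\emptyset}\frac{2\ell^2}{m_S}\cdot m\,m_S\le900\ell^2m .
\]
On the other hand, $\E(\tr\hat X)^2\ge m^2$. So some outcome has yield at least $m/(900\ell^2)$. Take the tensor product of its three cyclic shifts.
\end{proof}

\begin{lemma}\label{lem:clean}
Suppose an algorithm of format $(m,m,m)$ has rank at most $R$ and yield at least $m^3/\Lambda$. Then there is an algorithm $X$ of the same format with
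\[
X_{13}=mI,\qquad \fro{X}^2\le4\Lambda^2m^3,\qquad\text{and rank at most }R\,\lceil16\Lambda\ln(2m)\rceil .
\]
\end{lemma}
\begin{proof}
Take $X^\circ$ and $G$ from Lemma~\ref{lem:proj}, so that $\fro{X^\circ}^2=\tr G\le m^3$. Let $\bar X$ be the average of $q=\lceil16\Lambda\ln(2m)\rceil$ independent conjugates of $X^\circ$ by random signed permutations of factors $1$ and $3$. Then $\bar G=\bar X_{13}$ is an average of independent matrices between $0$ and $mI$. Each has mean $\frac{\tr G}{m^2}I\succeq\frac m\Lambda I$.

We use the matrix Chernoff bound \cite{Tro12}. If independent $d\times d$ matrices lie between $0$ and $LI$, and the mean of their sum is at least $\mu I$, then their sum is at least $\frac\mu2I$ except with probability $de^{-\mu/(8L)}$. In our case this probability is $m^2e^{-q/(8\Lambda)}<1$. Fix an outcome with $\bar G\succeq\frac m{2\Lambda}I$, and let $X=m\bar G^{-1}\bar X$.
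\end{proof}

\begin{proposition}\label{prop:base}
Let $\theta$ be as in Theorem~\ref{thm:main}, and let $\eps>0$. There are a power of two $m\ge2$ and an algorithm $T_0$ of format $(m,m,m)$, with rational coefficients and rank at most $m^{\theta+\eps}$, whose operator $X$ satisfies $X_{13}=mI$ and $\fro{X}^2\le m^{3+\eps}$.
\end{proposition}
\begin{proof}
If $R\ge y$, then $\theta\ge3$ and the na\"ive algorithm suffices. Otherwise $y^k\ge2R^k$ for large $k$. Apply Lemmas~\ref{lem:shrink} and~\ref{lem:clean} to the $k$-th tensor power of the given algorithm. Here $\ell=O(k)$, $\log m=O(k)$ and $m\ge y^k/O(k)$. We obtain an algorithm with $X_{13}=mI$, with $\fro{X}^2\le m^3\poly(k)$, and with rank at most
\[
R^{3k}\poly(k)=y^{\theta k}\poly(k)\le m^\theta\poly(k).
\]
For large $k$, the polynomial factors are below $m^\eps/2$.

Finally, perturb the coefficients of its decomposition to rational numbers, and restore $X_{13}=mI$ by applying $mX_{13}^{-1}$ to the output. The rank bound is unaffected, and the change in norm can be made arbitrarily small.
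\end{proof}

Since $X_{13}$ is invertible, the outputs of $T_0$ span $\R^{m\times m}$, so its rank is at least $m^2$. Hence $\theta\ge2$ for every algorithm. An algorithm in the definition of $\tau$ has yield at least $n^3/2$ for some choice of its randomness, so $\tau\ge2$ as well.

\subsection{The Algorithm}

Fix $T_0$ from Proposition~\ref{prop:base}. We may assume that $n=m^d$ with $d\ge1$. Padding costs a constant factor in time and only decreases the right side of \eqref{eq:entry}.

\begin{algorithm}[ht]
\caption{Amplified Approximate Matrix Multiplication}\label{alg:main}
\begin{algorithmic}[1]
\Require $n\times n$ matrices $A,B$ and a parameter $0<\delta\le1$.
\Ensure an unbiased estimate $C$ of $AB$.
\For{$t=1,\dots,q=\lceil256n^\eps/\delta\rceil$}
\State Draw independent fast rotations $U_1,U_2,U_3$.
\State Compute $A'=U_1^\top AU_2$ and $B'=U_2^\top BU_3$.
\State Compute $C'=T_0^{\otimes d}(A',B')$ by applying $T_0$ recursively to blocks.
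\State Set $C^{(t)}=U_1C'U_3^\top$.
\EndFor
\State \Return $C=\frac1q\sum_tC^{(t)}$.
\end{algorithmic}
\end{algorithm}

\textbf{Runtime.} In one iteration, the rotations take $O(n^2\log n)$ operations and the recursion takes $O(n^{\theta+\eps}\log n)$. The total is $O(n^{\theta+3\eps}/\delta)$, which is the claimed bound after renaming $\eps$. Each rotation is used twice, so the factors $n^{-1/2}$ in the Hadamard matrices combine to $n^{-3}$. The recursion has depth $O(\log n)$ and fixed rational coefficients. So if the entries are integers of polynomial size and $\delta\ge1/\poly(n)$, the algorithm can be run exactly on $O(\log n)$-bit numbers.

\subsection{Error Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The operator $X$ of $T_0^{\otimes d}$ satisfies $X_{13}=nI$, $\tr X=n^3$ and $\fro{X}^2\le n^{3+\eps}$. By \eqref{eq:conj}, $C^{(t)}_{ik}=\ip{UXU^\top,Y}$, where
\[
Y_{(i,j,k),(i',j',k')}=A_{i'j}B_{j'k'}\quad\text{for all }j,i',j',k',
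\]
and all other rows of $Y$ are zero. By Lemma~\ref{lem:rot}, the mean of $C^{(t)}_{ik}$ is $\tr Y=(AB)_{ik}$. Only sets containing $2$ contribute to its variance, and for these sets
\begin{align*}
\fro{Y_{2}}&=\|A_{i,:}\|\,\|B_{:,k}\|, & \fro{Y_{12}}&=\fro{A}\,\|B_{:,k}\|,\\
\fro{Y_{23}}&=\|A_{i,:}\|\,\fro{B}, & \fro{Y_{123}}&=\fro{A}\,\fro{B}.
\end{align*}
Also $\fro{X_S}^2\le n^{3-|S|}\fro{X}^2\le n^{6+\eps-|S|}$. Therefore
\[
\Var(C^{(t)}_{ik})\le64n^\eps\sum_{S\ni2}\frac{\fro{Y_S}^2}{n^{|S|}}
=\frac{64n^\eps}{n}\Big(\|A_{i,:}\|^2+\frac{\fro{A}^2}{n}\Big)\Big(\|B_{:,k}\|^2+\frac{\fro{B}^2}{n}\Big).
\]
Averaging $q$ iterations gives \eqref{eq:entry}. Summing over $i,k$ gives \eqref{eq:amm} with $r=n/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
By Theorem~\ref{thm:main}, every nonzero algorithm satisfies $R\ge y^{\tau/3}$ (this is trivial if $y\le1$). The error guarantee implies $y\ge\rho n^3$, which proves the lower bound.

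For the upper bound, let $m=\lceil(2\rho)^{1/3}n\rceil\le n$. Take an algorithm for size $m$ from the definition of $\tau$. Fix its randomness so that its error on Gaussian inputs is at most $m^3/2$. Apply it to the leading $m\times m$ blocks, and output zero elsewhere. The error is at most $n^3-m^3/2\le(1-\rho)n^3$.

Now let a circuit with $s$ multiplication gates compute a polynomial map $f$ with the stated guarantee. Then $(\E\ip{f,AB})^2\ge\rho n^3\,\E\fro{f}^2$. Let $X$ represent the part of the Taylor expansion of $f$ that is bilinear in the two inputs, taken at a Gaussian point. As in \cite{Str73}, this algorithm has rank at most $2s$. Indeed, at a gate $uv$ the bilinear part is
\[
u_0v_{AB}+v_0u_{AB}+u_Av_B+v_Au_B,
\]
where $u_0,v_0$ are constants, so each gate adds two products of linear forms. Gaussian integration by parts gives $\E\tr X=\E\ip{f,AB}$. If $f_{p,q}$ is the Hermite component of $f$ of degree $p$ in $A$ and degree $q$ in $B$, then
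\[
\E\fro{X}^2=\sum_{p+q\le D}pq\,\E\fro{f_{p,q}}^2\le\frac{D^2}4\,\E\fro{f}^2 .
\]
So at some point $X$ has yield at least $4\rho n^3/D^2$, and $2s\ge(4\rho n^3/D^2)^{\tau/3}$.
\end{proof}

\section{From Approximate to Exact}

\subsection{Sparse Products}

Suppose the rows of $A$ and the columns of $B$ each contain $\sqrt n$ entries $\pm1$ and are otherwise zero. Then the variance in \eqref{eq:entry} is constant, so rounding recovers the product. This depends on the absence of a term proportional to $\fro{AB}^2$, since the entries of $AB$ may be as large as $\sqrt n$.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(1) Split each row of $A$ and each column of $B$ into pieces with at most $s=\lceil\sqrt n\rceil$ nonzero entries. This creates at most $N=2n$ rows and $N$ columns, and the original product is recovered from the new one by $O(n^2)$ additions. We continue to call the matrices $A$ and $B$. Note that $s^2\le2N$.

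Let $\Phi\in\R^{b\times N}$ be a CountSketch matrix \cite{CCF02}: each row independently has one random sign in a uniformly random position. Only the rows that meet nonzero input entries need to be drawn. For fixed $x,z$, the variable $\ip{\Phi^\top x,\Phi^\top z}$ has mean $\ip{x,z}$ and variance at most $2\|x\|^2\|z\|^2/N$. In particular, $\E\|\Phi^\top x\|^4\le2\|x\|^4$.

Run Algorithm~\ref{alg:main} on $\hat A=A\Phi$ and $\hat B=\Phi^\top B$, with $\delta=1$ and with $\theta$ close to $\tau$. The result $C$ has mean $AB$. As a function of $\Phi$, each of the two parenthesized factors in \eqref{eq:entry} has $L^2$ norm at most $2\sqrt2\,s$. By the law of total variance and Cauchy-Schwarz,
\[
\Var(C_{ik})\le\frac{2s^2}N+\frac{8s^2}{4N}\le8 .
\]
By Chebyshev's inequality, the average of $128$ independent copies differs from $(AB)_{ik}$ by less than $\frac12$ with probability at least $\frac34$. Take the entrywise median of $O(\log n)$ such averages and round. With high probability every entry is correct.

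(2) As in \cite{AYZ97}, list the triangles that contain a vertex of degree at most $m^{1/3}$, in time $\tilde O(m^{4/3})$. At most $n=\lceil2m^{2/3}\rceil$ vertices remain. Their adjacency matrix has at most $2m\le n^{3/2}$ nonzero entries. Square it using (1) to count the other triangles. Since $\tau\ge2$, the total time is $O(m^{2\tau/3+\eps})$.

(3) Divide the positions into $O(\sqrt n)$ groups of size at most $\sqrt n$. For each group, encode a string by the indicator vector of its pairs (position, symbol). The resulting matrix has at most $n^{3/2}$ nonzero entries. Its product with its transpose counts the agreements within the group, and can be computed by (1).
\end{proof}

\subsection{Dense Products}

Here we work with tensors over $\CC$, and write $\ip{a,b,c}$ for the tensor of exact multiplication in format $(a,b,c)$. The exponent $\omega$ is the same over $\R$ and $\CC$. A \emph{spectral point} is a nonnegative function $\phi$ on tensors that is additive under direct sums, multiplicative under tensor products, monotone under restriction, and equal to $1$ on $\ip{1,1,1}$. We use two known facts.

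\begin{itemize}
\item \cite{Str88} Spectral points are monotone under degeneration and bounded by tensor rank. Permuting the three legs maps spectral points to spectral points. Moreover, $\max_\phi\phi(\ip{v,v,v})=v^\omega$.
\item \cite{Ope26}, \cite[Lemma 4.6]{AvdBZ26} Let $p=\log_2\phi(\ip{1,2,1})$, so that $\phi(\ip{1,b,1})=b^p$. Let $T_1,\dots,T_b$ be bilinear maps with a common output space and pairwise disjoint input variables. If $p>0$, then $\phi(\sum_jT_j)^{1/p}\ge\sum_j\phi(T_j)^{1/p}$.
\end{itemize}
The second fact implies
\begin{equation}\label{eq:sep}
\phi\Big(\sum_{j=1}^bT_j\Big)\ge\phi(\ip{1,b,1})\cdot\min_j\phi(T_j).
\end{equation}
For $p=0$, this inequality holds by monotonicity.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
By a cyclic shift, assume that the hypothesis concerns the inner index. Let $L_j$ be the $j$-th diagonal block of $X$ with respect to factor $2$, and let $N_j$ be its matrix rank. Then
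\[
|\tr X|\le\sum_j\sqrt{N_j}\,\fro{L_j}\le\Big(\sum_jN_j\Big)^{1/2}\fro{X},
\]
so $\sum_jN_j\ge y(T)$. Color the inner indices with $\Delta+1$ colors so that mixed indices get different colors. Keep the color class with the largest sum of $N_j$, and set the variables of the other classes to zero. Now $X$ is block diagonal, with matrix rank $N\ge y(T)/(\Delta+1)$. It remains to show that $R\ge N^{\omega/3}$.

We have $T=\sum_jT_j$, where $T_j$ applies $L_j$ to the outer product of column $j$ of $A$ and row $j$ of $B$. Let $\ell=1+\lfloor\log_2\max(a,b,c)\rfloor$, and fix $j$ with $N_j>0$. The outputs of $T_j$ span an $N_j$-dimensional space of bilinear forms. By Borel's fixed point theorem, the closure of its $\mathrm{GL}_a\times\mathrm{GL}_c$ orbit in the Grassmannian contains a space fixed by all pairs of invertible upper triangular matrices. Such a space is spanned by the monomials of a Young diagram with $N_j$ cells.

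If the diagram has row lengths $\lambda_1\ge\dots\ge\lambda_a$, then $i\lambda_i\ge N_j/\ell$ for some $i$, because $\sum_{i\le a}1/i\le\ell$. So it contains a rectangle of area at least $N_j/\ell$. Rounding the sides down, we see that $T_j$ degenerates to $\ip{a_j,1,c_j}$, where $a_j,c_j$ are powers of two and $a_jc_j\ge N_j/(4\ell)$.

There are at most $\ell^2$ possible pairs $(a_j,c_j)$. Hence some pair $(a',c')$ occurs for $b'$ values of $j$, with $v=a'b'c'\ge N/(4\ell^3)$. Applying \eqref{eq:sep} to these summands gives, for every spectral point,
\[
\phi(\ip{a',b',c'})=\phi(\ip{1,b',1})\,\phi(\ip{a',1,c'})\le\phi(T)\le R .
\]
Multiplying over the three cyclic shifts gives $v^\omega\le R^3$. Thus $R\ge(N/(4\ell^3))^{\omega/3}$.

The $k$-th tensor power of $T$ is again block diagonal. Its operator has matrix rank $N^k$, and its parameter $\ell$ is $O(k)$. Apply the last bound to it, take $k$-th roots, and let $k\to\infty$.
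\end{proof}

\section{Discussion}

For bilinear algorithms, weak approximation of Gaussian products and accurate approximation of arbitrary products are governed by one exponent,
\[
\tau=\inf_{T:\ y(T)>1}\frac{3\log \rk(T)}{\log y(T)} .
\]
A single finite identity therefore proves an upper bound on $\tau$. It need not satisfy any exact equations, so it could come directly from numerical optimization. Theorem~\ref{thm:dense} restricts where to look: an identity with exponent below $\omega$ must mix rows, columns and inner indices.

We have not decided whether $\tau=\omega$. The two routes to exactness stop for different reasons. Theorem~\ref{thm:dense} needs error terms that vanish exactly, and small ones are not enough. Rounding recovers dense $0/1$ products only up to inner dimension about $\sqrt n$ at no extra cost. That is precisely the range in which exact multiplication is already known to take $n^{2+o(1)}$ time \cite{AvdBZ26}.

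The reduction from Gaussian inputs covers bilinear algorithms and circuits of degree $n^{o(1)}$. It does not cover arbitrary programs, which may test whether their input looks Gaussian. We do not know an exponent-preserving reduction in that generality. The proof of Theorem~\ref{thm:sparse} has no such restriction, and applies to any unbiased algorithm that satisfies \eqref{eq:entry}.

\begin{thebibliography}{NHMW17}

\bibitem[AvdBZ26]{AvdBZ26} A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[AYZ97]{AYZ97} N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. \emph{Algorithmica} 17, 1997.

\bibitem[AZ23]{AZ23} J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. \emph{FOCS}, 2023.

\bibitem[CCF02]{CCF02} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.

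\bibitem[DKM06]{DKM06} P. Drineas, R. Kannan and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: approximating matrix multiplication. \emph{SIAM J. Comput.} 36, 2006.

\bibitem[ETG26]{ETG26} \emph{Euclidean tensor geometry and diversity theory}. arXiv:2612.34058, 2026.

\bibitem[HOW07]{HOW07} M. Horodecki, J. Oppenheim and A. Winter. Quantum state merging and negative information. \emph{Comm. Math. Phys.} 269, 2007.

\bibitem[HS25]{HS25} S. Hirahara and N. Shimizu. Error-correction of matrix multiplication algorithms. \emph{STOC}, 2025.

\bibitem[KK19]{KK19} M. Karppa and P. Kaski. Probabilistic tensors and opportunistic Boolean matrix multiplication. \emph{SODA}, 2019.

\bibitem[Mat91]{Mat91} J. Matou\v{s}ek. Computing dominances in $E^n$. \emph{Inform. Process. Lett.} 38, 1991.

\bibitem[NHMW17]{NHMW17} Y. Nakata, C. Hirche, C. Morgan and A. Winter. Unitary 2-designs from random $X$- and $Z$-diagonal unitaries. \emph{J. Math. Phys.} 58, 2017.

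\bibitem[Ope26]{Ope26} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem[Pag13]{Pag13} R. Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory} 5, 2013.

\bibitem[PSV26]{PSV26} N. S. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374, 2026.

\bibitem[Sar06]{Sar06} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. \emph{FOCS}, 2006.

\bibitem[Sch81]{Sch81} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.

\bibitem[Str73]{Str73} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.

\bibitem[Str88]{Str88} V. Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384, 1988.

\bibitem[Tro12]{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

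\bibitem[UW25]{UW25} Y. Uffenheimer and O. Weinstein. (Approximate) matrix multiplication via convolutions. arXiv:2510.22193, 2025.

\bibitem[UW26]{UW26} Y. Uffenheimer and O. Weinstein. Improved sparse recovery for approximate matrix multiplication. arXiv:2602.04386, 2026.

\bibitem[VZ25]{VZ25} V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. arXiv:2502.13065, 2025.

\bibitem[YZ05]{YZ05} R. Yuster and U. Zwick. Fast sparse matrix multiplication. \emph{ACM Trans. Algorithms} 1, 2005.

\end{thebibliography}
\end{document}
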